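# A Linearly Convergent Direct Search for Discontinuous Partitioned Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partitioned optimization framework of Audet, Bouchet and Bourdin reduces a structured problem to the minimization of a low-dimensional blackbox. This blackbox may be discontinuous, may be finite only on a thin region, and may not attain its infimum. The existing analysis gives local convergence without a rate, and requires exact global solutions to all subproblems. We construct a single deterministic direct search that converges linearly to the global infimum of every subanalytic blackbox that is bounded below and has bounded sublevel sets and ample continuity sets. The method knows only the dimension and uses only comparisons between evaluations. It needs no continuity, convexity or growth condition, and minimizers need not be isolated. We deduce that a subanalytic partitioned problem is solved globally to accuracy $\varepsilon$ with $O(\log(1/\varepsilon))$ inexact local solves of its subproblems. This extends to a class of infinite-dimensional problems that includes optimal control problems with discontinuous terminal cost. Finally, we prove that no algorithm is superlinear on this class, even with exact values, and that no rate exists without subanalyticity. The constants depend on the instance.

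## 1 Introduction

This work studies the number of subproblem solves needed to solve

$$\underset{y\in\mathbb Y}{\text{minimize}}\quad\varphi(y)\quad\text{subject to}\quad y\in\Omega, \tag{$\mathbf P_{\rm ini}$}$$

where $\mathbb Y$ is a Banach space and $\varphi:\mathbb Y\to\mathbb R\cup\{+\infty\}$ may be discontinuous. In the *partitioned optimization framework* (POf) of [3], an index function $\chi:\mathbb Y\to\mathbb R^d$ splits $\mathbb Y$ into sets $\mathbb Y(x)\triangleq\chi^{-1}(x)$ on which the problem is tractable. What remains is

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad\Phi(x),\qquad\text{where}\quad\Phi(x)\triangleq\inf\varphi(\mathbb Y(x)\cap\Omega). \tag{$\mathbf P_{\rm ref}$}$$

Both problems have the same infimum $\Phi^*$. Section 1.1 gives an example, Section 1.2 states the questions we address, and Section 1.3 summarizes the answers.

### 1.1 Illustrative example with a hidden cusp

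Let $a$ be an unknown number and $\sigma$ an unknown analytic function. In $\mathbb Y\triangleq\mathbb R^3$, take $\varphi(y)\triangleq y_1+y_3$, $\chi(y)\triangleq(y_1,y_2)$ and

$$\Omega\triangleq\{y:\ a<y_1<a+1,\ \ |y_2-\sigma(y_1)|\le y_3\le(y_1-a)^5\}.$$

Each subproblem is trivial. We have $\Phi(x)=x_1+|x_2-\sigma(x_1)|$ on a curved cusp, and $\Phi=+\infty$ elsewhere. The infimum $a$ is not attained. The $\varepsilon$-optimal indices occupy an area of order $\varepsilon^6$, so uniform sampling needs about $\varepsilon^{-6}$ evaluations to find one.

Our method partitions this problem again, by fixing $x_1$. It locates the best $x_1$ on a mesh of size $r_1$, and the best $x_2$ for a given $x_1$ on a much finer mesh of size $r_2$. The points found at one scale predict, up to a bounded number of mesh points, where to look at the next scale. Each division of the error by two therefore costs a bounded number of evaluations.

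### 1.2 Motivation

The method of [3] solves $(\mathbf P_{\rm ref})$ by derivative-free optimization (DFO) with a covering step [2]. Its accumulation points are generalized local solutions. The discussion in [3, Section 7] leaves three matters open.

First, the value of the POf depends on the number of indices that must be evaluated, and no bound on this number is given. Second, the theory requires exact global solutions to the subproblems, whereas solvers return approximate local ones. Third, infeasible subproblems return $+\infty$, which may waste many evaluations.

These matters lead to a question about DFO itself. Partial minimization produces kinks, jumps and cusps, so the usual hypotheses for linear convergence are not available for $\Phi$. It does preserve subanalyticity. *Is subanalyticity enough for a direct search to converge linearly?*

### 1.3 Contribution and outline

The answer is positive, under the ampleness condition already used in [2, 3]. Theorem 1 gives one comparison-based algorithm that converges globally and linearly on the whole class. Theorem 2 transfers this rate to $(\mathbf P_{\rm ini})$ with an inexact local solver, infeasible subproblems included. Theorem 3 shows that the linear rate is optimal.

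Section 2 reviews the literature. Section 3 states and proves Theorems 1 and 2. Section 4 treats infinite-dimensional problems, Section 5 proves Theorem 3, and Section 6 discusses the scope of the results.

## 2 Related literature

Direct search on discontinuous functions is analysed in [28, 2]. These works establish asymptotic optimality without rates. Linear rates for direct search are known for smooth strongly convex functions [13]. Inexact lower-level solutions in derivative-free bilevel optimization are studied in [8].

For descent methods on subanalytic functions, the Łojasiewicz inequality gives a linear rate when its exponent is at most $1/2$, and a polynomial rate otherwise [4]. Local nearly linear rates are known for gradient methods under fourth-order growth [10], and for structured Lipschitz functions with quadratic growth [11]. These results use derivatives and do not cover jumps.

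In global optimization, optimistic methods reach exponential or nearly exponential rates when the near-optimality dimension is zero [24, 5]. Their guarantees are polynomial when it is positive, as is typical of degenerate valleys. Pure adaptive search converges linearly on Lipschitz problems [29], but it presupposes uniform sampling from sublevel sets. Complexity polynomial in $\log(1/\varepsilon)$ is known for convex sets given by membership oracles [17], and for star-convex functions that may be discontinuous [19]. These two bounds are uniform and polynomial in the dimension, which ours is not. To our knowledge, no linear rate was known for all discontinuous subanalytic functions with ample continuity sets.

Several of our tools are borrowed. Nested univariate minimization is classical [25]. Recovering a graph by minimizing a Christoffel polynomial in its last variable is due to Marx, Pauwels, Weisser, Henrion and Lasserre [21]. The same polynomial measures the poisedness of regression sets in DFO [9]. Extrapolation along Puiseux expansions underlies the endgames of homotopy methods [23]. Lemma 1 below is a simple case of rectilinearization [18], the count in Lemma 3 is in the spirit of [7], and the interleaving of instances follows [20]. The new step is to show that comparisons alone can keep a finite set of points inside a region where polynomials of fixed degree predict the nested minimizers, at every scale.

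## 3 Framework and theoretical results

Section 3.1 states our results, Section 3.2 describes the algorithm, and Section 3.3 contains the proofs.

**Notation.** A set $A$ is *ample* if $A\subseteq\operatorname{cl}(\operatorname{int}A)$. A function $f$ is *ample* if its strict epigraph $\operatorname{epi}f\triangleq\{(x,t):f(x)<t\}$ is ample. Its set of *generalized minimizers* is $\operatorname{Min}f\triangleq\bigcap_{t>\inf f}\operatorname{cl}\{f<t\}$. For a vector $\xi$, we write $\xi_{\le k}\triangleq(\xi_1,\dots,\xi_k)$, and similarly $\xi_{<k}$. For $\alpha\in\mathbb Z^k$, we write $u^\alpha\triangleq\prod_{i\le k}u_i^{\alpha_i}$ and $|\alpha|\triangleq\sum_i|\alpha_i|$.

*Subanalytic* always means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. This class contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes. It is closed under Boolean operations and projections. We use the basic properties of o-minimal structures [14, 16] freely. A property is *generic* if it holds outside a nowhere dense subanalytic set.

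### 3.1 Assumptions and main results

**Definition 1.** An *evaluation oracle* receives $x\in\mathbb R^d$ and a tolerance $\eta>0$, and returns a value $\hat\Phi\in[\Phi(x),+\infty]$. It is *accurate on* $X'\subseteq\mathbb R^d$ if $\hat\Phi\le\Phi(x)+\eta$ whenever $x\in X'$.

**Assumption 1.** The infimum $\Phi^*$ is finite and, for some $t_0>\Phi^*$, the set
$$E\triangleq\{(x,t):\Phi(x)<t<t_0\}$$
is bounded, subanalytic and ample.

The first theorem concerns any function $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$, whether or not it comes from a partition. The algorithm in it is deterministic, depends only on $d$, and uses the returned values only by comparing them.

**Theorem 1.** *Let Assumption 1 hold, and let the oracle be accurate on $\mathbb R^d$. There exist $c>0$ and $N_0$ such that the incumbent $x^N$ of Algorithm 2 after $N\ge N_0$ trial points satisfies*
$$\Phi(x^N)-\Phi^*\le e^{-cN}\qquad\text{and}\qquad\operatorname{dist}(x^N,\operatorname{Min}\Phi)\le e^{-cN}.$$

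We next weaken the requirement that subproblems be solved globally.

**Definition 2.** A *local solver of radius* $\Delta>0$ receives $(x,\eta)$ and a starting point $y^0\in\mathbb Y$. It either fails or returns a point $y\in\mathbb Y(x)\cap\Omega$. Whenever the right-hand side below is not $+\infty$, it returns a point with
$$\varphi(y)\le\eta+\inf\{\varphi(y'):\ y'\in\mathbb Y(x)\cap\Omega,\ \|y'-y^0\|<\Delta\}.$$

For each $y^0$, a local solver defines an evaluation oracle: return $\varphi(y)$, or $+\infty$ on failure.

**Assumption 2.** The space $\mathbb Y$ is separable. For every $\Delta>0$, there are finitely many nonempty sets $Y_i\subseteq\Omega$, of diameter less than $\Delta$, such that the sets
$$E_i\triangleq\{(\chi(y),t):\ y\in Y_i,\ \varphi(y)<t<t_0\}$$
are subanalytic and cover $E$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Run Algorithm 2 with a local solver of unknown radius and a dense sequence of starting points. There exist $c>0$ and $N_0$ such that the best point $y^N\in\Omega$ returned within $N\ge N_0$ trial points satisfies*
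$$\varphi(y^N)-\inf\varphi(\Omega)\le e^{-cN}.$$

Each trial point costs at most one call to the oracle or solver.

**Remark 1.** The set $E$ is ample if the domain of $\Phi$ is partitioned into ample sets on which $\Phi$ is continuous, as in [2] and [3, Proposition 2]. Indeed, let $(x,t)\in E$. Then $x$ is a limit of interior points $x'$ of its continuity set, and $(x',t)\in\operatorname{int}E$ for $x'$ close to $x$. Some condition of this kind is necessary, since no algorithm can find an arbitrary isolated low value.

**Remark 2.** Let $\mathbb Y$ be finite-dimensional. Suppose that $\{(y,\chi(y),\varphi(y)):y\in\Omega,\ \varphi(y)<t_0\}$ is nonempty, bounded and subanalytic. Then $E$ is bounded and subanalytic, and Assumption 2 follows by cutting $\Omega\cap\{\varphi<t_0\}$ with small cubes. Subproblem solutions need not exist or vary continuously.

**Remark 3.** Taking $\Phi$ linear on a set $S$ and $+\infty$ elsewhere shows that $O(\log(1/\varepsilon))$ membership queries suffice for linear optimization over any nonempty bounded ample subanalytic set $S$. Also, with exact evaluations, the iterates are unchanged when $\Phi$ is composed with a strictly increasing function. The bound on the distance therefore holds for all such compositions.

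### 3.2 The nested direct search

A *frame* consists of an integer $1\le n\le d$, a point $\bar x\in\mathbb Q^d$, a matrix $M\in\mathbb Q^{d\times n}$ and a rational $R>0$. To *evaluate* a trial point $\xi\in\mathbb R^n$ is to call the oracle at $\bar x+M\xi$ if $\xi\in[-R,R]^n$, and to assign it the value $+\infty$ otherwise.

An *instance* consists of a frame and positive integers $q,K,j_0$. It uses the constants
$$p_k\triangleq\big(2^{1+1/n}q^2\big)^{k-1},\qquad L\triangleq2qn(4q^2)^{n-1},\qquad D\triangleq nL^{n-1},\qquad m\triangleq LD+1.$$
At iteration $j$, coordinate $k$ has mesh size $r_k^j\triangleq2^{-\lceil jp_k\rceil}$, and the tolerance is $\eta^j\triangleq(r_n^j)^{q+1}$. The numbers $p_1,\dots,p_n$ are linearly independent over $\mathbb Q$, because $X^n-2$ is irreducible.

A *tree* is a family of sets $T_k\subset\mathbb R^k$, where $T_0$ consists of the empty tuple and $T_k$ is obtained by appending $m$ distinct numbers to each point of $T_{k-1}$. A polynomial of degree less than $m$ that vanishes on $T_k$ is zero. Indeed, its coefficients in the last variable vanish on $T_{k-1}$, and induction applies. Since $D<m$, the next definition makes sense.

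**Definition 3.** The *Christoffel polynomial* of $T_k$ is
$$\Lambda_{T_k}(\xi)\triangleq\max\Big\{P(\xi)^2:\ \deg P\le D,\ \sum_{\zeta\in T_k}P(\zeta)^2\le1\Big\},\qquad\xi\in\mathbb R^k.$$

It is the sum of the squares of a basis that is orthonormal on $T_k$. It has degree at most $2D$ and dominates a positive multiple of $\xi_k^2$. Hence, for each $\zeta\in\mathbb R^{k-1}$, the function $\Lambda_{T_k}(\zeta,\cdot)$ has between $1$ and $D$ local minimizers.

> **Algorithm 1** (one instance). For $j=j_0,j_0+1,\dots$, build a tree $T^j$ as follows.
>
> **Candidates.** For $\zeta\in\mathbb R^{k-1}$, define a finite set $\mathcal C_k^j(\zeta)$.
> - If $j=j_0$ (covering), it is $r_k^j\mathbb Z\cap[-R,R]$.
> - If $j>j_0$ (prediction), it consists of the points of $r_k^j\mathbb Z$ within distance $Kr_k^j$ of a local minimizer of $\Lambda_{T_k^{j-1}}(\zeta,\cdot)$.
>
> Then, for $k=1,\dots,n$ and each $\zeta\in T^j_{k-1}$, perform two steps.
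>
> **Poll.** Evaluate, with tolerance $\eta^j$, all $\xi\in\mathbb R^n$ such that $\xi_{<k}=\zeta$ and $\xi_i\in\mathcal C_i^j(\xi_{<i})$ for all $i\ge k$. Let $b(\zeta)$ be the $k$-th coordinate of one with the lowest value.
>
> **Update.** Put the points $\big(\zeta,\ b(\zeta)+(3+i)r_k^j\big)$, for $1\le i\le m$, into $T_k^j$.

For $j>j_0$, each candidate set has at most $H\triangleq D(2K+1)$ elements. The number of trial points in such an iteration is therefore at most
$$\sum_{k=1}^nm^{k-1}H^{n-k+1}\le(m+H)^n. \tag{1}$$

> **Algorithm 2** (nested direct search). Enumerate all instances. With a local solver, enumerate all pairs made of an instance and a starting point. At step $N\ge1$, let $2^{i-1}$ be the largest power of two dividing $N$, and let the $i$-th instance evaluate its next trial point. The incumbent $x^N$ is a queried index with the lowest value returned so far.

The $i$-th instance receives at least $\lfloor N/2^i\rfloor$ of the first $N$ steps.

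### 3.3 Proofs of Theorems 1 and 2

Section 3.3.1 gives a lemma on subanalytic functions. Section 3.3.2 shows that, in some frame, $\Phi$ has a structure that we call a corner. Section 3.3.3 shows that Algorithm 1 follows a corner at a linear rate. Section 3.3.4 concludes.

#### 3.3.1 Preliminaries on subanalytic functions

We use two known facts.

**(F1)** A *term* is a function built from coordinates and real constants by sums, products, reciprocals, roots and restricted analytic functions. Here $0^{-1}=0$, and roots of negative numbers are $0$. A restricted analytic function agrees on $[-1,1]^l$ with a function analytic near that cube, and vanishes elsewhere. Every subanalytic set is a Boolean combination of sign conditions on terms [12]. For every subanalytic function, there are finitely many terms such that the function agrees at each point with one of them [15, Section 2].

**(F2)** If $S\subseteq\mathbb R^a\times\mathbb R^b$ is subanalytic, its fibres satisfy $(\operatorname{cl}S)_\zeta=\operatorname{cl}(S_\zeta)$ for generic $\zeta\in\mathbb R^a$. This follows from definable triviality [14, Chapter 9]. Applying it to $\operatorname{int}(\operatorname{epi}f)$ shows that, if $f$ is subanalytic and ample, then $f(\zeta,\cdot)$ is ample for generic $\zeta$.

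A *substitution* is a change of variables $u_i=v_1^{e_{i1}}\cdots v_i^{e_{ii}}$, for $1\le i\le k$, with $e_{il}\in\mathbb N$ and $e_{ii}\ge1$. It is always followed by restriction to a small cube $(0,\delta)^k$, and we rename the new variables $u$. A function is *normal* if, on such a cube, it is either zero or of the form $u^\alpha U(u)$, with $\alpha\in\mathbb Z^k$, $U$ analytic at $0$ and $U(0)\ne0$.

Substitutions compose and preserve normality. A normal function has constant sign on a small cube. If it is bounded, then $\alpha\in\mathbb N^k$, so it extends analytically to $0$.

**Lemma 1.** *Finitely many subanalytic functions on $(0,\delta)^k$ become normal after one substitution. In particular, a substitution can make the cube avoid a given nowhere dense subanalytic set, or lie in one member of a given finite subanalytic cover.*

*Proof.* Let $\alpha\in\mathbb Z^k$ have last nonzero entry $\alpha_i$. Replace $u_i$ by $(u_1\cdots u_{i-1})^eu_i$ with $e$ large. The new exponent of $u^\alpha$ lies in $\mathbb N^k$ or in $-\mathbb N^k$. Applying this to differences of exponents, we can make any finite family of monomials totally ordered by divisibility.

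The exponents of a nonzero convergent power series have finitely many minimal elements, by Dickson's lemma. Order the corresponding monomials by divisibility. Substitutions keep distinct exponents distinct, so one monomial of the series now divides all the others. Thus every convergent power series can be made normal.

We now treat terms by induction. Products and reciprocals of normal functions are normal. A sum of two normal functions is a convergent series divided by a monomial, so it can be made normal. An $e$-th root becomes normal after replacing each $u_i$ by $u_i^e$. Finally, consider a restricted analytic function applied to normal functions $h_1,\dots,h_l$. Make each $1-h_i^2$ normal, hence of constant sign. Either the composite is zero, or all $|h_i|\le1$. In the second case the $h_i$ are analytic at $0$, so the composite is a convergent series.

By (F1), a subanalytic function agrees with a term on each of finitely many sets defined by signs of terms. Making all these terms normal proves the first claim. The second follows by applying the first to indicator functions. ∎

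#### 3.3.2 Existence of a corner

For a bounded function $f:\mathbb R^n\to\mathbb R$, define the partial infima $f_k(\zeta)\triangleq\inf f(\zeta,\cdot)$ for $\zeta\in\mathbb R^k$. Thus $f_0=\inf f$ and $f_n=f$.

**Definition 4.** A *corner of type $q$* of $f$ is a map $\psi$ on $(0,\delta)^n$ with components
$$\psi_k(u)=A_k(u_{<k})+u^{\beta_k}$$
that satisfies, for all $k$, all $u\in(0,\delta)^n$ and all $c\in\mathbb R$,

$$G_k(u)\triangleq f_k(\psi_{\le k}(u))-f_{k-1}(\psi_{<k}(u))=u^{\alpha_k}U_k(u_{\le k}), \tag{2}$$

$$|c-A_k(u_{<k})|>u^{\beta_k}\ \Longrightarrow\ f_k(\psi_{<k}(u),c)\ge f_k(\psi_{\le k}(u)). \tag{3}$$

Here $A_k$ and $U_k$ are analytic near the closed cubes, $A_1$ is a constant, and $U_k(0)>0$. The exponents $\alpha_k,\beta_k\in\mathbb N^k$ have nonzero last entries and satisfy $|\alpha_k|,|\beta_k|\le q$.

So $A_k$ locates the best $k$-th coordinate once the earlier ones are fixed, and $u^{\beta_k}$ is the offset from it. Each $\psi_{\le k}$ is a diffeomorphism from $(0,\delta)^k$ onto an open set. A substitution turns a corner into a corner, possibly of larger type.

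The main obstacle to constructing a corner is that a slice of $f$ may have several minimizers, between which comparisons cannot choose. The next proof removes such ties. It identifies the minimizers of a slice with support points of a sublevel set, and these are unique in almost every direction.

**Lemma 2.** *Let $f:\mathbb R^n\to\mathbb R$ be bounded, subanalytic and ample. Suppose that $f\le t_0$, that $\{f<t_0\}$ is bounded and nonempty, and that $\operatorname{Min}f$ is a single point. After a rational linear change of coordinates, $f$ has a corner on which $f<t_0$.*

*Proof.* We construct $\psi_{\le k}$ by induction on $k$, so that:

- (2) and (3) hold up to index $k$;
- $f_k\circ\psi_{\le k}<t_0$;
- if $k<n$, then $\operatorname{Min}f(\psi_{\le k}(u),\cdot)$ is a single point for every $u$.

These properties hold for $k=0$. They are unaffected by a linear change of the last $n-k$ coordinates. Assume them for $k-1$, and let $\zeta$ range over the image of $\psi_{<k}$.

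*Step 1: choice of the $k$-th coordinate.* For $f_{k-1}(\zeta)<t<t_0$, consider the nonempty compact set
$$S(\zeta,t)\triangleq\bigcap_{t'>t}\operatorname{cl}\{f(\zeta,\cdot)<t'\}\subset\mathbb R^{n-k+1}.$$
For a linear form $\lambda$, let $\mathcal N_\lambda$ be the set of pairs $(\zeta,t)$ for which $\lambda$ or $-\lambda$ has several maximizers on $S(\zeta,t)$.

The support function of a compact set is differentiable almost everywhere, and the maximizer is unique where it is differentiable. By Fubini's theorem, $\mathcal N_\lambda$ is null for almost every $\lambda$. The forms $\lambda$ for which $\mathcal N_\lambda$ has interior thus make up a null subanalytic set, which is nowhere dense. Choose a rational $\lambda\ne0$ outside it, and change the last $n-k+1$ coordinates so that $\xi_k=\lambda$. The set $\mathcal N_\lambda$ is nowhere dense.

*Step 2: growth along this coordinate.* Let $a(\zeta)$ be the $\xi_k$-coordinate of the point $\operatorname{Min}f(\zeta,\cdot)$. It is a bounded subanalytic function. For $z>0$, put
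$$\theta(\zeta,z)\triangleq\inf\{f_k(\zeta,c):|c-a(\zeta)|>z\}.$$
We have $\theta(\zeta,z)>f_{k-1}(\zeta)$. Otherwise a minimizing sequence, which is bounded, would accumulate at a second generalized minimizer.

The set $\operatorname{epi}f_k$ is a projection of $\operatorname{epi}f$, so it is ample. By (F2), $f_k(\zeta,\cdot)$ is ample for generic $\zeta$. For such $\zeta$, all its nonempty strict sublevel sets have interior, so $\theta(\zeta,z)\to f_{k-1}(\zeta)$ as $z\to0$.

Fix such a $\zeta$. By the monotonicity theorem, there is an interval $(0,z_0]$ on which both functions $z\mapsto f_k(\zeta,a(\zeta)\pm z)$ are continuous, each is constant or strictly monotone, and one of them, denoted by $h$, is at most the other. By the two properties of $\theta$, the function $h$ exceeds $f_{k-1}(\zeta)$ and tends to $f_{k-1}(\zeta)$ at $0$. It is therefore strictly increasing. For $z<z_0$ small enough that $h(z)<\theta(\zeta,z_0)$, it follows that $\theta(\zeta,z)=h(z)$.

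Let $\ell_\pm(\zeta)$ be the supremum of the $\ell\in(0,1]$ such that, on $(0,\ell)$,
$$z\mapsto f_k(\zeta,a(\zeta)\pm z)\ \text{ equals }\theta(\zeta,z),\text{ increases strictly, and tends to }f_{k-1}(\zeta)\text{ at }0. \tag{4}$$
Set $\ell_\pm(\zeta)\triangleq0$ if there is no such $\ell$. These functions are subanalytic, and $\ell_++\ell_->0$ generically.

*Step 3: the new component.* By Lemma 1, make $a\circ\psi_{<k}$ and $\ell_\pm\circ\psi_{<k}$ normal. At least one of the last two is nonzero. After changing the sign of $\xi_k$ if needed, $\ell_+\circ\psi_{<k}=u^\beta U$ with $\beta\in\mathbb N^{k-1}$ and $U(0)>0$. Set
$$A_k\triangleq a\circ\psi_{<k},\qquad\psi_k\triangleq A_k+u^\beta u_k.$$
For small $\delta$ we have $u^\beta u_k<\ell_+\circ\psi_{<k}$. Then (4) gives (3), and strict monotonicity gives $f_k\circ\psi_{\le k}<t_0$.

The function $G_k$ is positive and bounded, and it tends to $0$ when $u_k\to0$ with $u_{<k}$ fixed. Substitutions preserve these properties. Making $G_k$ normal therefore gives (2).

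*Step 4: uniqueness at the next level.* Suppose that $k<n$. Let $(\zeta,c)=\psi_{\le k}(u)$, $z\triangleq c-a(\zeta)$ and $t\triangleq f_k(\zeta,c)$. By (4), $\theta(\zeta,z')>t$ for every $z'>z$. Hence $\xi_k\le c$ on $S(\zeta,t)$.

The set $\operatorname{Min}f(\zeta,c,\cdot)$ is nonempty, and each of its points $\xi'$ satisfies $(c,\xi')\in S(\zeta,t)$. So $(c,\xi')$ maximizes $\xi_k$ on $S(\zeta,t)$. Consequently $\xi'$ is unique unless $(\zeta,t)\in\mathcal N_\lambda$.

The map $u\mapsto(\zeta,t)$ is subanalytic and, by (4), injective. The preimage of $\mathcal N_\lambda$ thus has dimension less than $k$. A last substitution avoids it, which completes the induction. ∎

**Proposition 1.** *Let Assumption 1 hold, and let finitely many subanalytic sets $X_i$ cover $\{\Phi<t_0\}$. Either $\Phi$ attains its infimum at a rational point, or there exist a frame, an index $i$, and a bounded function $f$ with $\inf f=\Phi^*$ and with a corner $\psi$, such that:*

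a) *$f(\xi)\le\Phi(\bar x+M\xi)$ for all $\xi\in[-R,R]^n$;*

b) *every $\xi$ in the image of $\psi$ satisfies $\xi\in[-R,R]^n$, $\bar x+M\xi\in X_i$ and $f(\xi)=\Phi(\bar x+M\xi)$.*

*Proof.* The function $F\triangleq\min(\Phi,t_0)$ is bounded, subanalytic and ample. The set
$$Z\triangleq\operatorname{Min}F=\{x:(x,\Phi^*)\in\operatorname{cl}(\operatorname{epi}F)\}$$
is nonempty, compact and subanalytic. Let $e$ be its dimension. After permuting coordinates, write $x=(x',x'')\in\mathbb R^e\times\mathbb R^{d-e}$ so that the projection of $Z$ on $\mathbb R^e$ has interior.

For generic $x'$ in that interior, the fibre $Z_{x'}$ is finite and nonempty. By (F2), generically, $F(x',\cdot)$ is also ample, has infimum $\Phi^*$, and has $Z_{x'}$ as its set of generalized minimizers. Fix a rational $x'$ with these properties. If $e=d$, then $\Phi(x')=\Phi^*$ and we are done.

Otherwise, let $n\triangleq d-e$. Take an open ball $B$ centred at a point of $Z_{x'}$, whose closure contains no other point of $Z_{x'}$. Define $f\triangleq F(x',\cdot)$ on $B$ and $f\triangleq t_0$ elsewhere. Lemma 2 gives rational coordinates in which $f$ has a corner $\psi$. By (2), $f(\psi(u))\to\Phi^*$ as $u\to0$, so $\psi(0)$ is the centre of $B$.

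In these coordinates, choose a closed cube inside $B$, with rational centre and radius, whose interior contains $\psi(0)$. Translating its centre to the origin defines the frame, and a) holds. Shrinking $\delta$ and applying Lemma 1 to the preimages of the $X_i$ gives b). ∎

#### 3.3.3 Tracking a corner

In this section, $f$ has a corner $\psi$ of type $q$, and Algorithm 1 is run with this $q$. Define weights $\omega\in\mathbb R^n$ by the triangular system $\langle\beta_k,\omega\rangle=p_k$, where exponents are padded with zeros. Since $qp_{k-1}\le p_k/2$, induction on $k$ gives
$$\frac{p_k}{2q}\le\omega_k\le p_k.$$
The $\omega_k$ are linearly independent over $\mathbb Q$, because the $p_k$ are. Moreover, $p_{k+1}>2q^2p_k$ gives
$$\langle\alpha_k,\omega\rangle\le qp_k<\omega_i\le\langle\alpha_i,\omega\rangle\qquad\text{for all }i>k. \tag{5}$$

At iteration $j$, write $s\triangleq2^{-j}$ and $s^\omega w\triangleq(s^{\omega_i}w_i)_i$. Note that $s^{p_k}/2<r_k^j\le s^{p_k}$. Define
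$$Z_k^j\triangleq\{\psi_{\le k}(u):\ u>0,\ \ r_i^j\le u^{\beta_i}\le(m+6)r_i^j\ \text{ for all }i\le k\},$$
$$W_k\triangleq\{w\in(0,\infty)^k:\ 2^{-p_i-1}\le w^{\beta_i}\le m+6\ \text{ for all }i\le k\}.$$
The set $W_k$ is compact. For large $j$ we have $s^\omega W_k\subset(0,\delta)^k$, so $Z_k^j$ is well defined, and
$$Z_k^j\cup Z_k^{j+1}\subseteq\psi_{\le k}(s^\omega W_k).$$

The tree $T^j$ is *valid* if $T_k^j\subseteq Z_k^j$ for all $k$. For $\zeta=\psi_{<k}(u)\in Z^j_{k-1}$, the *target* of $\zeta$ at iteration $j$ is the unique $c\in r_k^j\mathbb Z$ with
$$r_k^j\le c-A_k(u_{<k})<2r_k^j.$$
It satisfies $(\zeta,c)\in Z_k^j$. Iteration $j$ is *complete* if $\mathcal C_k^j(\zeta)$ contains the target of $\zeta$, for all $k$ and all $\zeta\in Z_{k-1}^j$.

We show that a valid tree makes the next iteration complete (Lemma 4), and that a complete iteration produces a valid tree (Lemma 5). Lemma 3 first provides a polynomial that detects the offset in coordinate $k$, even though $A_k$ may be transcendental.

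A nonzero convergent series $h$ has a unique exponent $\kappa$ of least weight $\langle\kappa,\omega\rangle$. We call it the *leading exponent* and denote its weight by $\nu(h)$.

**Lemma 3.** *The polynomials of degree at most $D$ in $k$ variables have a basis $(P_\kappa)_{\kappa\in\Gamma}$, with $\Gamma\subset\mathbb N^k$, such that $P_\kappa\circ\psi_{\le k}$ has leading term $u^\kappa$. Every $\kappa\in\Gamma$ satisfies $|\kappa|\le LD$, and some $\kappa\in\Gamma$ satisfies $\kappa_k\ge1$.*

*Proof.* Write $\psi$ for $\psi_{\le k}$. Its image is open, so $P\circ\psi\ne0$ whenever $P\ne0$. Its Jacobian matrix is triangular and analytic, with determinant a positive multiple of $u^{\beta_1+\dots+\beta_k}/(u_1\cdots u_k)$. The chain rule and Cramer's rule give analytic functions $B_{il}$ such that
$$u^{\beta_1+\dots+\beta_k}\,\big((\partial_iP)\circ\psi\big)=\sum_{l=1}^kB_{il}\;u_l\,\partial_{u_l}(P\circ\psi).$$
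Every monomial on the right has weight at least $\nu(P\circ\psi)$. Hence, if $\partial_iP\neq0$,
$$\nu(P\circ\psi)\le\nu((\partial_iP)\circ\psi)+np_n.$$
Some derivative of $P$ of order at most $D$ is a nonzero constant, so $\nu(P\circ\psi)\le np_nD$. Since all $\omega_i\ge1/(2q)$, the leading exponent satisfies $|\kappa|\le2qnp_nD\le LD$.

Let $\Gamma$ be the finite set of leading exponents that occur, and choose one $P_\kappa$ for each. Successive elimination of leading terms shows that these polynomials form a basis. Therefore
$$|\Gamma|=\frac{D+k}{k}\binom{D+k-1}{k-1}>L^{k-1}\binom{D+k-1}{k-1}\ge\binom{LD+k-1}{k-1}.$$
The last number counts the exponents with $|\kappa|\le LD$ and $\kappa_k=0$. So some $\kappa\in\Gamma$ has $\kappa_k\ge1$. ∎

**Lemma 4.** *There is $K_0$, depending only on $n$ and $q$, with the following property. For all large $j$, if $K\ge K_0$ and $T^j$ is valid, then iteration $j+1$ is complete.*

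*Proof.* Fix $k$, and write $T\triangleq T_k^j$, $\Lambda\triangleq\Lambda_T$ and $\psi\triangleq\psi_{\le k}$. The positive constants $c_1,C_1,c_2$ below depend only on $n$ and $q$, since these two integers leave finitely many choices for the $\beta_i$.

*Step 1: $\Lambda$ is bounded on $\psi(s^\omega W_k)$.* The map $w\mapsto\psi(s^\omega w)$ is triangular. In the variables $w$, a valid tree is thus a tree contained in $W_k$, in which the values of $w^{\beta_i}$ at two siblings of level $i$ differ by at least $1/2$. Such trees form a compact family, and no nonzero polynomial of degree at most $LD=m-1$ vanishes on one of them. So, for every such tree and every $Q_a\triangleq\sum_{|\kappa|\le LD}a_\kappa w^\kappa$,
$$\sum_{\text{tree}}Q_a^2\ge c_1\|a\|^2\qquad\text{and}\qquad\max_{W_k}Q_a^2\le C_1\|a\|^2.$$

By Lemma 3, any polynomial of degree at most $D$ can be written as $P=\sum_{\kappa\in\Gamma}a_\kappa s^{-\langle\kappa,\omega\rangle}P_\kappa$. Absolute convergence of the series $P_\kappa\circ\psi$ gives
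$$P(\psi(s^\omega w))=Q_a(w)+o(1)\|a\|\qquad\text{as }j\to\infty, \tag{6}$$
uniformly in $a$ and in $w\in W_k$. Hence, for large $j$,
$$\sum_TP^2\ge\frac{c_1}2\|a\|^2\qquad\text{and}\qquad P^2\le2C_1\|a\|^2\ \text{ on }\psi(s^\omega W_k). \tag{7}$$
It follows that $\Lambda\le B\triangleq4C_1/c_1$ on $\psi(s^\omega W_k)$.

*Step 2: the relevant component of $\{\Lambda\le B\}$ is short.* Let $\zeta=\psi_{<k}(u)\in Z_{k-1}^{j+1}$. Parametrize the line above $\zeta$ by $c(\tau)\triangleq A_k(u_{<k})+\tau s^{p_k}$. For $\tau\in J\triangleq[2^{-p_k-1},m+6]$, the point $(\zeta,c(\tau))$ lies in $\psi(s^\omega W_k)$. So $J$ lies in one component $I$ of $\{\tau:\Lambda(\zeta,c(\tau))\le B\}$, and $I$ is a compact interval.

Take $\kappa\in\Gamma$ with $\kappa_k\ge1$. Let $P\triangleq s^{-\langle\kappa,\omega\rangle}P_\kappa$ and $g(\tau)\triangleq P(\zeta,c(\tau))$. By (7), $\sum_TP^2\le2C_1m^k$. Definition 3 then gives $g^2\le2C_1m^kB$ on $I$.

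Let $w\in W_k$ correspond to $\tau=1$. Passing to $\tau=2$ multiplies $w_k$ by $2^{1/\beta_{kk}}$, where $\beta_{kk}\le q$ is the last entry of $\beta_k$. By (6), for large $j$,
$$g(2)-g(1)=\big(2^{\kappa_k/\beta_{kk}}-1\big)w^\kappa+o(1)\ge c_2.$$
The polynomial $g$ has degree at most $D$, and $[1,2]\subseteq I$. The mean value theorem and Markov's inequality yield
$$c_2\le\max_I|g'|\le\frac{2D^2}{|I|}\max_I|g|\le\frac{2D^2}{|I|}\sqrt{2C_1m^kB}.$$
So the length $|I|$ is bounded in terms of $n$ and $q$.

*Step 3: conclusion.* Just outside $I$ we have $\Lambda>B$. A minimizer of $\Lambda(\zeta,c(\cdot))$ over $I$ is therefore a local minimizer over $\mathbb R$. The target of $\zeta$ at iteration $j+1$ corresponds to some $\tau\in J$. Its distance to that local minimizer is at most $|I|s^{p_k}\le2^{p_k+1}|I|\,r_k^{j+1}$. This defines $K_0$. ∎

The next lemma needs only the following property of the values $\hat f$ assigned to the trial points of iteration $j$:
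$$\hat f\ge f\ \text{ at all trial points},\qquad\hat f\le f+\eta^j\ \text{ at trial points in the image of }\psi. \tag{8}$$
Predictions made away from the corner may be wrong. By the first inequality, they can only make a candidate look worse than it is.

**Lemma 5.** *Assume (8). For all large $j$, if iteration $j$ is complete, then $T^j$ is valid and the iteration finds a value at most $\inf f+C2^{-j/q}$. The constant $C$ does not depend on $j$.*

*Proof.* Suppose, by induction on $k$, that $T_{k-1}^j\subseteq Z_{k-1}^j$, and let $\zeta\in T_{k-1}^j$. Extend $\zeta$ by appending targets in the coordinates $k,\dots,n$. By completeness, the resulting point $\psi(u)\in Z_n^j$ is evaluated in the poll of $\zeta$. By (2) and (8), the lowest value $v$ of this poll satisfies
$$f_k(\zeta,b(\zeta))\le v\le f_{k-1}(\zeta)+G_k(u)+\sum_{i>k}G_i(u)+\eta^j. \tag{9}$$

Define $u'\in(0,\delta)^k$ by $u'_{<k}=u_{<k}$ and $(u')^{\beta_k}=3r_k^j$. Since $u^{\beta_k}<2r_k^j$, we have $u_k'/u_k\ge(3/2)^{1/q}$. Both $u'$ and $u_{\le k}$ lie in $s^\omega W_k$. By (2) and (5), there is $c_3>0$ such that, for large $j$ and uniformly in $\zeta$,
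$$G_k(u')-G_k(u)\ge c_3s^{qp_k}\qquad\text{and}\qquad\sum_{i>k}G_i(u)+\eta^j=o(s^{qp_k}).$$
Then (9) gives
$$f_k(\zeta,b(\zeta))<f_{k-1}(\zeta)+G_k(u')=f_k(\psi_{\le k}(u')).$$
By (3) applied at $u'$, we obtain $|b(\zeta)-A_k(u_{<k})|\le3r_k^j$. The numbers appended to $\zeta$ therefore exceed $A_k(u_{<k})$ by an amount in $[r_k^j,(m+6)r_k^j]$. This proves $T_k^j\subseteq Z_k^j$.

Finally, all weights satisfy $\omega_i\ge1/q$, so (9) with $k=1$ gives $v\le\inf f+O(s^{1/q})$. ∎

**Proposition 2.** *Assume (8), and let the image of $\psi$ lie in $[-R,R]^n$. If $K\ge K_0$ and $j_0$ is large enough, then every iteration $j\ge j_0$ finds a value at most $\inf f+C2^{-j/q}$.*

*Proof.* All targets lie in $[-R,R]$, so the covering makes iteration $j_0$ complete. Apply Lemmas 5 and 4 alternately. ∎

#### 3.3.4 Conclusion of the proofs

*Proof of Theorem 1.* Apply Proposition 1 with the single set $X_1\triangleq\mathbb R^d$. If $\Phi$ attains its infimum at a rational point $\bar x$, take an instance with $M=0$. The next paragraph checks that it keeps querying $\bar x$. Otherwise, take the instance given by Proposition 2. Property (8) holds for it by a) and b) of Proposition 1.

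In the case $M=0$, choose $n=q=1$, $R=1$, $K=1$ and $j_0=10$, so that $D=1$ and $m=3$. The minimizer of $\Lambda_{T_1^j}$ is the mean $b^j+5r_1^j$ of $T_1^j$, where $b^j$ is the point selected at iteration $j$. To make the instance insensitive to ties, increase $K$ to $10$. Then $b^j\in\mathcal C_1^{j+1}$, since $b^j$ lies on the finer mesh at distance $10r_1^{j+1}$ from that mean. Points of $[-1,1]$ have finite values and the others do not, so $b^j\in[-1,1]$ for all $j$ by induction. Every iteration thus finds a value at most $\Phi^*+\eta^j$.

In both cases, some instance finds a value at most $\Phi^*+C2^{-j/q}$ at each iteration $j$. Let $i$ be its rank in the enumeration, and let $N_1$ be the number of trial points in its first iteration. By (1), after $N$ steps of Algorithm 2 it has completed an iteration of index
$$j\ge\frac{\lfloor N/2^i\rfloor-N_1}{(m+H)^n},$$
provided that $N$ is large. The value returned at the incumbent is at least $\Phi(x^N)$ and at most $\Phi^*+C2^{-j/q}$. This proves the first bound.

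On the compact subanalytic set $\operatorname{cl}E$, the function $\operatorname{dist}(x,\operatorname{Min}\Phi)$ vanishes wherever $t-\Phi^*$ does. The Łojasiewicz inequality [6, Theorem 6.4] gives $C',a>0$ such that $\operatorname{dist}(x,\operatorname{Min}\Phi)\le C'(t-\Phi^*)^a$ on $\operatorname{cl}E$. Applying it at $(x^N,\Phi(x^N))$ and decreasing $c$ proves the second bound. ∎

*Proof of Theorem 2.* Let $\Delta$ be the radius of the solver. Take the sets $Y_i$ of Assumption 2 with diameter less than $\Delta/2$, and define
$$X_i\triangleq\{x:\ \Phi(x)<t_0\ \text{ and }\ (x,t)\in E_i\text{ for all }t\in(\Phi(x),t_0)\}.$$
These sets are subanalytic. They cover $\{\Phi<t_0\}$, because the nonempty fibres of the $E_i$ at $x$ are finitely many intervals with upper end $t_0$, and their union is $(\Phi(x),t_0)$.

For each $i$, the dense sequence contains a point $y_i^0$ at distance less than $\Delta$ from every point of $Y_i$. The solver started at $y_i^0$ defines an evaluation oracle that is accurate on $X_i$.

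Apply Proposition 1 to this cover. The rational minimizer, or the corner, lies in a single $X_i$. The proof of Theorem 1 applies to the corresponding instance paired with $y_i^0$. It bounds the lowest returned value, which is $\varphi(y^N)$. ∎

## 4 Application to infinite-dimensional problems

The POf was motivated by optimal control with a discontinuous terminal cost. We verify our assumptions for a class of such problems. The compactness and reduction argument is the one used by Agrachev [1] and Trélat [27] to prove subanalyticity of value functions.

**Proposition 3.** *Let $\mathbb Y=\Omega$ be a separable Hilbert space. Let*
$$\varphi(y)\triangleq\tfrac12\|y\|^2+g(\chi(y))$$
*have bounded sublevel sets and not be identically $+\infty$. Suppose that:*

a) *$\chi$ is real analytic, and $\chi$ and $D\chi$ are sequentially continuous from the weak topology to the norm topology;*

b) *$g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is ample and bounded below on balls, and $\operatorname{epi}g$ meets each ball in a subanalytic set;*

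c) *$D\chi(y)$ is onto whenever $y$ has least norm in $\mathbb Y(x)$ for some $x\in\operatorname{cl}\{g<+\infty\}$.*

*Then Assumptions 1 and 2 hold, so Theorem 2 applies.*

*Proof.* Fix a real $t_0>\inf\varphi$. By a), $\chi$ maps the bounded set $\{\varphi<t_0\}$ into a closed ball $B$. Let $g\ge-b$ on $B$, and put $X'\triangleq B\cap\operatorname{cl}\{g<+\infty\}$. Then $\Phi^*$ is finite and $E$ is bounded.

We have $\Phi=V+g$, where $V(x)\triangleq\inf\{\frac12\|y\|^2:y\in\mathbb Y(x)\}$. By weak compactness, this infimum is attained when it is finite. If moreover $x\in X'$, then c) gives a continuous local right inverse of $\chi$ through a minimizer. So $V$ is upper semicontinuous at $x$.

*Ampleness.* Let $(x,t)\in E$, and choose $t'$ with $V(x)<t'$ and $g(x)<t-t'$. Then $V<t'$ near $x$. The point $(x,t-t')$ is a limit of interior points of $\operatorname{epi}g$. After translation by $(0,t')$, those close enough to it are interior points of $E$.

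*Compactness.* Let
$$\mathcal M\triangleq\{y:\ \chi(y)\in X',\ \tfrac12\|y\|^2=V(\chi(y))\le t_0+b\}.$$
A sequence in $\mathcal M$ has a subsequence $(y_l)$ that converges weakly to some $y$. Then $\chi(y_l)\to x\triangleq\chi(y)\in X'$, and
$$V(x)\le\tfrac12\|y\|^2\le\liminf_l\tfrac12\|y_l\|^2\le\limsup_lV(\chi(y_l))\le V(x).$$
The norms converge, so $y_l\to y\in\mathcal M$ strongly. Thus $\mathcal M$ is compact.

*Reduction to finite dimension.* By c), each $y\in\mathcal M$ satisfies
$$F(y,\lambda)\triangleq y-D\chi(y)^*\lambda=0$$
for a unique multiplier $\lambda\in\mathbb R^d$, which depends continuously on $y$. These pairs form a compact set.

By a), the map $y\mapsto D\chi(y)^*\lambda$ is compact, so its derivative is a compact operator. Hence $DF$ is Fredholm. At a given pair, let $\Pi$ be the orthogonal projection onto the range of $DF$. By the analytic implicit function theorem, $\{\Pi F=0\}$ is locally a finite-dimensional analytic manifold, and it contains the nearby zeros of $F$.

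Therefore $\mathcal M$ is covered by finitely many sets $Y_i$ of arbitrarily small diameter, each the image of a closed finite-dimensional cube under a map analytic near that cube. By b), the corresponding sets $E_i$ are subanalytic. They are contained in $E$. They also cover $E$, since for $(x,t)\in E$ a least-norm point of $\mathbb Y(x)$ belongs to $\mathcal M$. ∎

For example, consider a control-affine system $\dot p=F_0(p)+\sum_iy_iF_i(p)$ on $[0,T]$, with a fixed initial state and analytic vector fields of at most linear growth. Take controls $y\in L^2$ and $\chi(y)\triangleq p(T)$. Then a) consists of standard properties of the endpoint map, and c) excludes singular minimizing controls [27]. The terminal cost $g$ may jump across concentric rings, as in the landing example of [3], or may be $+\infty$ outside a target with cusps. The double integrator of [3, Section 4] is the case where $\mathbb Y$ is the space of zero-mean controls, $\chi$ is linear and $g$ is the ceiling function.

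## 5 Optimality of the rate

The following counting argument is of the kind used for comparison-based methods in [26]. Here it applies to algorithms that see exact values.

Let $h:[0,1]\to\mathbb R$ be continuous and strictly increasing, with $h(0)=0$. For $a\in[0,1]$, define
$$\Phi_a(x)\triangleq\begin{cases}x_1&\text{if }0\le x_1\le1\text{ and }|x_2-a|\le h(x_1),\\+\infty&\text{otherwise.}\end{cases}$$
Each $\Phi_a$ is continuous on its compact ample domain and has minimum $0$. It thus satisfies the hypotheses of [2] and of [3, Proposition 1].

**Theorem 3.** *Consider any deterministic or randomized algorithm that outputs a point $x^N$ after $N$ exact evaluations. For almost every $a\in[0,1]$, almost surely,*
$$\Phi_a(x^N)\ge h^{-1}(e^{-N})\qquad\text{for all large }N.$$

*Proof.* Fix the random seed. An evaluation at $x$ returns $x_1$ or $+\infty$, so $x^N$ takes at most $2^N$ values as $a$ varies. The set of $a$ for which $|x_2^N-a|<e^{-N}$ therefore has measure at most $2(2/e)^N$. By the Borel–Cantelli lemma, almost every $a$ satisfies $|x_2^N-a|\ge e^{-N}$ for all large $N$. Then either $\Phi_a(x^N)=+\infty$ or $h(x_1^N)\ge e^{-N}$. Fubini's theorem exchanges the roles of $a$ and the seed. ∎

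Three choices of $h$ delimit Theorem 1.

- For $h(t)=t^l$ with $l$ a positive integer, the functions are semialgebraic and the error is at least $e^{-N/l}$. So superlinear convergence is impossible, and $c$ must depend on the instance even when $d=2$.
- For $h(t)=e^{-1/t}$, the error is at least $1/N$. So Theorem 1 fails in o-minimal structures that contain the exponential function.
- For $h$ flat enough at $0$, the error decreases more slowly than any prescribed sequence tending to zero. So the hypotheses of [2, 3] alone imply no rate.

## 6 General discussion

### 6.1 Comments on the results

For subanalytic problems, the number of subproblem solves needed to reach accuracy $\varepsilon$ is $O(\log(1/\varepsilon))$, and this order cannot be improved. Jumps, cusps, degenerate minima, infeasible subproblems and inexact local solves affect only the constants. Each instance performs a covering once, in its first iteration. After that, its cost per iteration depends only on $n$, $q$ and $K$, and the required $K$ depends only on $n$ and $q$. In particular, it depends neither on the dimension of $\mathbb Y$ nor on the coefficients of the functions $A_k$ and $U_k$.

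These are complexity results, and we make no claim of practical efficiency. The constants in our proof are very large, and the enumeration in Algorithm 2 enlarges them. The threshold $N_0$ cannot be uniform over the class, because the infimum may lie in an arbitrarily narrow well [22]. For the same reason, the algorithm has no stopping test that certifies global accuracy. Finally, Definition 2 asks for optimality on a ball of fixed radius, which is stronger than stationarity.

### 6.2 Perspectives

The prediction rule of Algorithm 1 needs only linear algebra and univariate root finding. With a small degree, it could serve as a search step in an existing direct search, and its numerical value remains to be tested. It would also be useful to adapt the frame and the mesh exponents during the run, in place of enumerating them. A last question is whether Theorem 2 has a local counterpart for solvers that guarantee only stationarity.
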